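\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\1}{\mathbf{I}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\kI}{\mathfrak{I}}
\newcommand{\kM}{\mathfrak{M}}
\newcommand{\kS}{\mathfrak{S}}
\newcommand{\kV}{\mathfrak{V}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Regression without smoothness on a\\ randomly started Brownian path}
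\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the regression of a real outcome on a Brownian path with a standard
Gaussian starting point, under subexponential noise. The regression functional
may be discontinuous and is constrained only through the pointwise order on
paths. For bounded monotone functionals, the minimax squared prediction risk is
of exact order $(\log n)^{-3/2}$. For signed mixtures, of bounded total mass, of
the events that the path stays between two arbitrary barriers, it is of exact
order $n^{-1/3}$. This second class contains tree ensembles of any depth whose
absolute leaf values have a bounded sum. Its rate is attained by a least squares
estimator which does not use the law of the covariate. The rate remains valid
for elliptic diffusions with unknown smooth bounded coefficients and a bounded
initial density. It becomes $n^{-H/(1+H)}$ for a randomly started fractional
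Brownian motion of index $H$. The main step is to prove that the empirical
distribution function of the paths converges at exactly this rate, uniformly
over all barriers.
\end{abstract}

\section{Introduction}

Predicting a real response from a random curve is a basic problem of functional
data analysis. Let $\cC$ be the space of continuous functions on $[0,1]$ with
the supremum norm $\|\cdot\|$. We observe $n$ independent copies of a pair
$(X,Y)$ such that
\begin{equation}\label{eq:model}
  Y=m(X)+\varepsilon ,
\end{equation}
where $X$ is a random element of $\cC$, and we want to estimate $m:\cC\to\R$.

The nonparametric theory of this model rests on smoothness, and fast rates
require a great deal of it. Under a H\"older condition, local methods converge
at logarithmic rates for a Brownian covariate \citep{FV,Mas,CR}. For inputs in a
Hilbert space, \citet{AMP} show that no finite order of differentiability gives
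a polynomial rate, and \citet{Liu} obtains sharp rates in the Lipschitz case.
Polynomial rates are known for holomorphic maps \citep{HWZ}. For smooth
functionals of a diffusion, \citet{HSSWZ} study approximation by signatures.

\citet{BK} asked which models allow faster rates once the Brownian nature of the
covariate is exploited. Like \citet{CT} in the Poisson case, they expand $m$ in
chaos and assume that the kernels are H\"older continuous. They obtain
polynomial minimax rates when the expansion is finite. When it is infinite and
decays exponentially, they obtain an upper bound of the form
$\exp(-c\sqrt{\log n})$. Their estimators use the law of the covariate, and they
leave open the case of a diffusion with unknown coefficients.

Many natural functionals of a path escape all these assumptions. The simplest is
the indicator that the path stays below a barrier, which describes survival in a
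threshold model. It is discontinuous, and its chaos expansion need not decay
exponentially. In this paper we answer the question of Bertin and Klutchnikoff
for such functionals, using the order on $\cC$ in place of its metric. Suppose
first that $X$ is a Brownian motion with a standard Gaussian starting point and
that the noise is subexponential. We prove the following.
\begin{enumerate}
\item Over all monotone functionals with values in $[0,1]$, the minimax squared
risk is of order $(\log n)^{-3/2}$ (Theorem~\ref{thm:mono}).
\item The empirical distribution function of $n$ paths satisfies
\[
  \e\sup_{b}\Big|\frac1n\sum_{i=1}^n\1_{\{X_i\le b\}}-\p(X\le b)\Big|
  \asymp n^{-1/3},
\]
where $b$ runs over \emph{all} functions on $[0,1]$ and inequalities between
functions are pointwise (Theorem~\ref{thm:edf}).
\item Over signed mixtures of the indicators $\1_{\{a\le w\le b\}}$ with bounded
total mass, the minimax squared risk is of order $n^{-1/3}$. It is attained by
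least squares, and a selection rule adapts to the total mass at no cost in the
rate (Theorems~\ref{thm:oracle} and~\ref{thm:minimax}).
\end{enumerate}
Upper and lower bounds match up to constants. The last two statements extend to
the diffusions and fractional Brownian motions of Section~\ref{sec:examples},
and the same estimator serves for all of them. Two restrictions should be kept
in mind. The starting point has to be random, since otherwise no estimator is
uniformly consistent (Remark~\ref{rem:start}). Also, our least squares
estimators solve convex programs of exponential size, and we make no claim about
computing them efficiently.

Both models have well studied analogues in a fixed dimension $d$. For isotonic
regression the squared risk is of order $n^{-1/d}$ up to logarithms when $d\ge2$
\citep{HWCS}. Mixtures of orthants are the functions of bounded Hardy--Krause
variation, on which the highly adaptive lasso of \citet{BvdL} is based. For
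lattice designs, \citet{FGS} obtain the rate $n^{-2/3}$ up to a power of
$\log n$ that grows with $d$. These bounds give nothing for $d=\infty$.
Distribution functions of processes appear in the theory of half-region depth,
where \citet{KZ} prove consistency and rates under compactness or entropy
conditions on the barriers. The use of a random starting point is borrowed from
that work and from \citet{KKZ}. To our knowledge, none of the three rates above
was known.

Several of our tools are classical. The upper bound for monotone functionals
adapts the argument of \citet{BT} for Boolean functions. Chaining over classes
of sets too large for the central limit theorem goes back to \citet{Dudley}.
Convex hulls are used against the curse of dimensionality by \citet{Barron}, and
the optimality of least squares over large classes is derived from bounds on
sets by \citet{HWCS} and \citet{KDR}. The main new tool is Lemma~\ref{lem:argmax}.
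It shows that near the point where a fractional Brownian motion comes closest to
a barrier, the path oscillates no more than near a fixed point, up to constants
that do not depend on the barrier. This is what removes all logarithmic factors.

Section~\ref{sec:2} sets out the statistical problem. The estimators are defined
in Section~\ref{sec:3} and the results are stated in Section~\ref{sec:4}. All
proofs are in Section~\ref{sec:5}.

\section{Statistical framework}\label{sec:2}

\subsection{Model}

In~\eqref{eq:model}, the noise is centered, independent of $X$, and satisfies
$\e e^{|\varepsilon|/\sigma}\le2$ for some $\sigma>0$. The case $\varepsilon=0$
is allowed. We write $P$ for the law of $X$, or of $(X,Y)$, and $P_n$ for the
empirical measure. The norm of $L^2(P)$ is $\|\cdot\|_P$.

Let $H\in(0,1)$ and let $Z$ be a fractional Brownian motion of index $H$. Thus
$Z$ is centered, Gaussian and continuous, $Z(0)=0$, and
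$\e(Z(t)-Z(s))^2=|t-s|^{2H}$. For $H=1/2$ it is the standard Brownian motion $W$.

\begin{definition}\label{def:design}
Set $\kappa\ge1$. The law of $X$ belongs to $\cP(H,\kappa)$ if
$X(t)=\phi(t,U(t))$, where:
\begin{enumerate}
\item $\phi:[0,1]\times\R\to\R$ is continuous, and strictly increasing in its
second variable;
\item $U$ is a random element of $\cC$, and the pair $(U(0),U-U(0))$ has a
density $q(x,z)\le\kappa e^{\kappa\|z\|}$ with respect to the product of
Lebesgue measure and the law of $Z$.
\end{enumerate}
The law is \emph{non-degenerate} if in addition, for some $\eta>0$, we have
$q(x,z)\ge\eta$ whenever $|x|\le\eta$ and $\|z\|\le\eta$.
\end{definition}

A \emph{corridor} is a set $\{w\in\cC: a\le w\le b\}$, where
$a,b:[0,1]\to[-\infty,+\infty]$ are arbitrary functions. Corridors are closed,
and the intersection of two corridors is a corridor. We denote by $\cA$ the
family of corridors and by $\cB$ the subfamily of the sets $\{w\le b\}$.

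\begin{definition}
The class $\kI$ consists of the Borel maps $m:\cC\to[0,1]$ such that $w\le w'$
implies $m(w)\ge m(w')$.
\end{definition}

\begin{definition}
Set $M\ge1$. The class $\kV(M)$ is the closure in $L^2(P)$ of the finite sums
$\sum_kc_k\1_{A_k}$ with $A_k\in\cA$ and $\sum_k|c_k|\le M$. The class $\kS$ is
the closure of those with $A_k\in\cB$, $c_k\ge0$ and $\sum_kc_k=1$.
\end{definition}

We have $\kS\subset\kV(1)$, and each element of $\kS$ has a version in $\kI$.

\subsection{Minimax and adaptive framework}

For $p\ge2$, an estimator $\hat m$ and a class $\kM$, we set
\[
  R_p(\hat m,m)=\big(\e|\hat m(X)-m(X)|^p\big)^{1/p},\qquad
  R_p(\hat m,\kM)=\sup_{m\in\kM}R_p(\hat m,m),
\]
where $X$ is independent of the sample. The minimax risk $\Phi_n(\kM,p)$ is the
infimum of $R_p(\hat m,\kM)$ over all estimators, including those which use the
laws of $X$ and $\varepsilon$. Over $\kS$ and $\kV(M)$, we want to attain its
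order without knowing $H$, $\phi$ or $q$ and, for $p=2$, without knowing $M$.

\subsection{Scope of the model}\label{sec:examples}

\paragraph{Covariates.}
Let $X(0)$ be independent of the driving process and have a bounded density.
Then $X(0)+Z$ satisfies Definition~\ref{def:design}. So does, with $H=1/2$, the
solution of
\[
  \D X(t)=\mu(X(t))\,\D t+\varsigma(X(t))\,\D W(t)
\]
if $\mu$ and $\varsigma$ are bounded, have two bounded continuous derivatives,
and $\inf\varsigma>0$. Indeed $U=\int_0^X\D y/\varsigma(y)$ has unit diffusion
coefficient and a drift $\beta$ such that $\beta$ and $\beta'$ are bounded. If
$q_0$ is the density of $U(0)$, the formulas of Girsanov and It\^o give
\[
  q(x,z)=q_0(x)\exp\Big(\int_x^{x+z(1)}\beta(y)\,\D y
  -\frac12\int_0^1(\beta'+\beta^2)(x+z(t))\,\D t\Big).
\]
The same formula covers stationary Ornstein--Uhlenbeck processes, and geometric
Brownian motions for which $\log X(0)$ has a bounded density. After a
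translation of $U$, all these laws are non-degenerate provided the initial
density is bounded away from zero on some interval.

\paragraph{Functionals.}
By the law of large numbers in $L^2(P)$, the classes $\kS$ and $\kV(M)$ contain
the corresponding measurable mixtures of indicators. In particular $\kS$
contains the survival probability $m(w)=\p(w\le B)$ for an unobserved random
barrier $B$. Taking for $B$ the lower envelope of a Poisson point process gives
\[
  m(w)=\exp\Big(-\int_0^1\lambda(t,w(t))\,\D t\Big)
\]
for any measurable hazard $\lambda\ge0$ that is non-decreasing and
left-continuous in its second variable.

The union of the classes $\kV(M)$ contains $G(\max w)$ and
$\int_0^1G(w(t))\,\D t$ for every left-continuous $G$ of bounded variation, and
hence the occupation times of intervals. As $\kV(M)\,\kV(M')\subset\kV(MM')$, it
is an algebra, and it is stable under composition with real entire functions.
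Finally, each leaf of a decision tree which splits on values of the path is a
corridor up to a null set. So a sum of trees belongs to $\kV(M)$ when its
absolute leaf values add up to at most $M$, whatever the depths and the times
used.

These classes and those of \citet{BK} are not nested. Theirs contain unbounded
stochastic integrals. Ours contain $\1_{\{w(1)\le0\}}$, whose chaos components
decay only polynomially.

\begin{remark}\label{rem:start}
Suppose that $X=W$ starts from $0$ and that the noise is standard Gaussian. The
functionals $\1_{\{w(4^{-k})\le0\}}$, $k\ge1$, belong to $\kS\cap\kI$, and any
two of them differ with probability at least $1/3$. The Kullback--Leibler
divergences between the laws of the sample are at most $n/2$. As the family is
infinite, Fano's inequality bounds the minimax risk below by a positive constant
for every $n$. The difficulty comes only from times near $0$: a standard
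Brownian motion observed on $[1,2]$ is covered by all our theorems.
\end{remark}

\section{Estimator construction}\label{sec:3}

\subsection{A projection estimator for monotone functionals}\label{sec:proj}

Let $\cD_j$ be the family of the $2^j$ closed dyadic intervals of length
$2^{-j}$ in $[0,1]$. For $I=[u,u']$, let $T_I$ be the tent function of height
one on $I$ and put $\Delta_I(w)=w(\frac{u+u'}2)-\frac12(w(u)+w(u'))$. Every
$w\in\cC$ has the uniformly convergent Faber--Schauder expansion
\begin{equation}\label{eq:FS}
  w(t)=w(0)+t\,(w(1)-w(0))+\sum_{j\ge0}\sum_{I\in\cD_j}\Delta_I(w)T_I(t).
\end{equation}
In this subsection $X=X(0)+W$, with $X(0)$ standard Gaussian and independent of
$W$. The variables $X(0)$, $W(1)$ and $2^{j/2+1}\Delta_I(X)$, $I\in\cD_j$, are
then independent and standard Gaussian. We list them as $(\xi_i)$ and denote by
$j(i)$ the level of $\xi_i$, the first two being placed at level $0$.

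For $s\ge1$, partition $\R$ into the dyadic intervals of length $2^{-s}$ in
$[-2^s,2^s]$ and two half-lines. There are at most $16^s$ cells. Let $\Pi_s$ be
the corresponding conditional expectation under the standard Gaussian law, let
$\Pi_0$ be the mean, and set $\Pi_{-1}=0$. For a finitely supported sequence
$\nu$ of non-negative integers, let $V_\nu$ be the tensor product over $i$ of
the ranges of $\Pi_{\nu_i}-\Pi_{\nu_i-1}$ in the variables $\xi_i$. The spaces
$V_\nu$ form an orthogonal decomposition of $L^2(P)$. Given $J\ge0$, define
\[
  \omega(\nu)=\sum_i\sum_{s=0}^{\nu_i-1}a_{j(i),s},\qquad
  a_{j,s}=\begin{cases}4\cdot\1_{\{s\ge J-j\}}&\text{if }j\le J,\\
  4(j-J)&\text{if }j>J,\end{cases}
\]
and let $V$ be the sum of the $V_\nu$ with $\omega(\nu)\le2^J$. We show
in~\eqref{eq:dim} that $\dim V\le\exp(C_02^J)$ for a numerical constant $C_0$.
Take the largest $J$ with $\exp(C_02^J)\le\sqrt n$ and an orthonormal basis
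$(e_k)$ of $V$. The estimator $\tilde m$ is the function
$\sum_k\big(n^{-1}\sum_{i=1}^nY_ie_k(X_i)\big)e_k$, truncated to $[0,1]$.

\subsection{A family of least squares estimators}

For $S\subset\{1,\dots,n\}$, consider the corridors spanned by the observed
paths,
\[
  A_S=\Big\{w:\min_{i\in S}X_i\le w\le\max_{i\in S}X_i\Big\},\qquad
  B_S=\Big\{w:w\le\max_{i\in S}X_i\Big\},
\]
with $A_\emptyset=B_\emptyset=\emptyset$. The estimator $\hat m_M$ minimizes
$\sum_i(Y_i-f(X_i))^2$ over $f=\sum_Sc_S\1_{A_S}$ with $\sum_S|c_S|\le M$. The
estimator $\hat m_{\kS}$ minimizes the same criterion over the convex
combinations of the $\1_{B_S}$, and has no tuning parameter. In both cases we
take the minimizing coefficients of smallest Euclidean norm.

If $A\in\cA$ and $S=\{i:X_i\in A\}$, then $A$ and $A_S$ contain the same
observations. Hence $\hat m_M$ minimizes the criterion over all the finite sums
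in the definition of $\kV(M)$. The same holds for $\hat m_{\kS}$ and $\kS$.

\subsection{Selection procedure}

Compute $\hat m_M$ for $M=1,\dots,\lceil\log n\rceil$ from the first
$\lceil n/2\rceil$ observations. We denote by $\hat m$ the one with the smallest
sum of squared residuals on the remaining observations.

\section{Main results}\label{sec:4}

\subsection{Result for monotone functionals}

\begin{theorem}\label{thm:mono}
Let $X=X(0)+W$, with $X(0)$ standard Gaussian and independent of $W$. Set
$p\ge2$. There are positive constants $c$ and $C$, depending only on $p$ and
$\sigma$, such that for $n$ large enough
\[
  c(\log n)^{-3/(2p)}\le\Phi_n(\kI,p)\le R_p(\tilde m,\kI)
  \le C(\log n)^{-3/(2p)}.
\]
\end{theorem}

Monotonicity alone therefore makes uniformly consistent estimation possible,
although $m$ depends on infinitely many variables. The proof shows that the
first chaos of a monotone functional controls its whole expansion. The lower
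bound shows that a polynomial rate needs a stronger constraint.

\subsection{Results for mixtures of corridors}

Set
\[
  \rho_n=n^{-H/(1+H)},
\]
so that $\rho_n=n^{-1/3}$ for Brownian motion and diffusions. Expectations of
suprema are understood as outer expectations.

\begin{theorem}\label{thm:edf}
Assume that $P\in\cP(H,\kappa)$. There is a constant $C=C(H,\kappa)$ such that,
for all $n\ge1$,
\[
  \e\sup_{A\in\cA}|P_n(A)-P(A)|\le C\rho_n .
\]
If $P$ is non-degenerate, there is $c=c(H,\kappa,\eta)>0$ such that, for $n$
large enough,
\[
  \e\sup_{A\in\cB}|P_n(A)-P(A)|\ge c\rho_n .
\]
\end{theorem}

Thus the Glivenko--Cantelli theorem extends to these path spaces with no
condition on the barrier, while the rate $n^{-1/2}$ of finite dimension does
not. The next result is an oracle inequality with leading constant one. It does
not require independent noise, so it also applies to binary responses.

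\begin{theorem}\label{thm:oracle}
Assume that $P\in\cP(H,\kappa)$ and that $\e(e^{|Y|/v}\mid X)\le2$ almost surely
for some $v>0$. Put $m(X)=\e(Y\mid X)$. There is a constant $C=C(H,\kappa)$ such
that, for $n\ge2$ and $M\ge1$,
\begin{equation}\label{eq:oracle}
  R_2^2(\hat m_M,m)\le\inf_{f\in\kV(M)}\|f-m\|_P^2+CM(M+v)\rho_n .
\end{equation}
The same bound holds for $\hat m_{\kS}$, with $M=1$ and the infimum taken over
$\kS$. Moreover
\begin{equation}\label{eq:oracle2}
  R_2^2(\hat m,m)\le\min_{M=1,\dots,\lceil\log n\rceil}
  \Big\{\inf_{f\in\kV(M)}\|f-m\|_P^2+CM(M+v)\rho_n\Big\}.
\end{equation}
\end{theorem}

We now return to model~\eqref{eq:model} and state our main result.

\begin{theorem}\label{thm:minimax}
Set $p\ge2$ and $M\ge1$, and assume that $P\in\cP(H,\kappa)$. There is a
constant $C=C(H,\kappa,M,\sigma,p)$ such that, for $n\ge e^M$,
\[
  R_p(\hat m_{\kS},\kS)\le C\rho_n^{1/p},\qquad
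  R_p(\hat m_M,\kV(M))\le C\rho_n^{1/p},\qquad
  R_2(\hat m,\kV(M))\le C\rho_n^{1/2}.
\]
If $P$ is non-degenerate, there is $c=c(H,\kappa,\eta,p)>0$ such that, for $n$
large enough,
\[
  \Phi_n(\kV(M),p)\ge\Phi_n(\kS,p)\ge c\rho_n^{1/p}.
\]
\end{theorem}

The lower bound holds for each fixed non-degenerate law. Knowing the
coefficients of the diffusion, or the Hurst index, therefore does not improve
the rate. The lower bound also holds without noise, and its proof uses only
single barriers. In terms of rates, estimating a mixture of corridors from noisy
data is no harder than locating one barrier from exact labels.

\section{Proofs}\label{sec:5}

We begin with some notation and six lemmas, which are proved after the theorems.
The letters $c$ and $C$ denote positive constants that may change at each
occurrence. The first lemma is a version of Assouad's lemma
\citep[see][]{Tsybakov}.

\begin{lemma}\label{lem:cube}
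Let $n\ge2$, let $(E_l)_{l\in\cL}$ be finitely many disjoint Borel sets, and let
$m_\theta$, $\theta\in\{0,1\}^\cL$, be indicators of Borel sets. Assume that
$m_\theta=\theta_l$ on $E_l$, and that $P(m_\theta\ne m_{\theta'})\le1/n$ when
$\theta$ and $\theta'$ differ in one coordinate. Put $\Sigma=\sum_lP(E_l)$. Then,
for every estimator $m^*$,
\[
  \max_\theta R_p^p(m^*,m_\theta)\ge2^{-p-2}\Sigma,\qquad
  \e\max_\theta|(P_n-P)m_\theta|\ge\frac\Sigma8-\frac1{2\sqrt n}.
\]
\end{lemma}

We regard $Z$ as defined on $\R$. Fix a smooth function $\psi:\R\to[0,1]$,
supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. The \emph{bump}
of scale $i\ge0$ centered at $t_0$ is $h(t)=2^{-iH}\psi(2^i(t-t_0))$. By the
spectral representation of $Z$, the function $h-h(0)$ belongs to the
Cameron--Martin space, and its squared norm is a constant multiple of
$\int|\hat h(x)|^2|x|^{1+2H}\D x$. By scaling, this norm is a number
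$\alpha=\alpha(H)>0$ that depends neither on $i$ nor on $t_0$. So there is a
standard Gaussian variable $\zeta_h$, jointly Gaussian with $Z$, such that
$\e(\zeta_hZ(t))=(h(t)-h(0))/\alpha$. For $F\ge0$ and $y\in\R$, the
Cameron--Martin formula reads
\begin{equation}\label{eq:CM}
  \e F\big(Z+y(h-h(0))\big)=\e\big(F(Z)\,e^{y\alpha\zeta_h-y^2\alpha^2/2}\big).
\end{equation}

Write $\osc(f)=\max_{[0,1]}f-\min_{[0,1]}f$. A standard Gaussian variable
$\zeta$, jointly Gaussian with $Z$, is called \emph{$i$-small} if
\[
  \osc\big(t\mapsto\e(\zeta Z(t))\big)\le\Lambda2^{-iH}.
\]
We fix $\Lambda=\Lambda(H)\ge1$ so large that the following variables are
$i$-small:
\begin{itemize}
\item $\zeta_h$, for every bump $h$ of scale $i$;
\item the standardized version $\xi_I$ of $\Delta_I(Z)$, for $I\in\cD_j$ and
$j\ge i$.
\end{itemize}
The second choice is possible because $\Delta_I(Z)$ has variance
$(4^{-H}-\frac14)4^{-jH}$ and $|\e(\Delta_I(Z)Z(t))|\le C4^{-jH}$ for all $t$.
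The last bound holds by scaling, since the second differences of $|x|^{2H}$ with
a fixed step are bounded on $\R$.

\begin{lemma}\label{lem:argmax}
Let $b:[0,1]\to(-\infty,+\infty]$ be lower semicontinuous and not identically
infinite, and let $\tau$ be the leftmost maximizer of $Z-b$ on $[0,1]$. For
$I\in\cD_i$, put $I^*=\{t\in[0,1]:\dist(t,I)\le2^{-i}\}$ and let $\zeta_I$ be
$i$-small. Then, for every Borel function $f\ge0$,
\[
  \sum_{I\in\cD_i}\e\big(f(\zeta_I)\1_{\{\tau\in I^*\}}\big)
  \le C\int f(x)(1+|x|)^{1/H}\varphi(x)\,\D x,
\]
where $\varphi$ is the standard Gaussian density and $C$ depends only on $H$.
\end{lemma}

For a function $f$ on $[0,1]$ and $\lambda>0$, let
$f_\lambda(t)=\inf_{s\in[0,1]}\{f(s)+\lambda|t-s|\}$ be its greatest
$\lambda$-Lipschitz minorant.

\begin{lemma}\label{lem:minorant}
Let $k\ge0$ be an integer and $\lambda=2^{k(1-H)}$. For every $g\in\cC$,
\[
  \e\big(\max(Z-g)-\max(Z_\lambda-g)\big)^2\le C4^{-kH},
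\]
where $C$ depends only on $H$.
\end{lemma}

The uniform modulus of continuity would give this bound with an extra factor
$k$, as in the bounds of \citet{BMNZ} for discretized maxima. For Brownian
motion with a linear drift, the absence of such a factor in the discretization
error is classical \citep{AGP}. We need a bound that is uniform in $g$.

\begin{lemma}\label{lem:brackets}
Let $U$ be as in Definition~\ref{def:design}. For each integer $k\ge0$ there is
a family of at most $\exp(C2^k)$ pairs of Borel sets $(L,L')$, with
$\p(U\in L'\setminus L)\le C2^{-kH}$, such that every $A\in\cA$ satisfies
$L\subset A\subset L'$ for one of these pairs. Here $C=C(H,\kappa)$.
\end{lemma}

\begin{lemma}\label{lem:chain}
If $P\in\cP(H,\kappa)$ and $\e(e^{|Y|/v}\mid X)\le2$, then
\[
  D_n(Y):=\sup_{A\in\cA}\big|(P_n-P)(Y\1_A(X))\big|
\]
satisfies $\e D_n(Y)\le Cv\rho_n$, with $C=C(H,\kappa)$.
\end{lemma}

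\begin{lemma}\label{lem:hard}
If $P\in\cP(H,\kappa)$ is non-degenerate and $n$ is large enough, the
assumptions of Lemma~\ref{lem:cube} are met by indicators of sets in $\cB$, with
$\Sigma\ge c\rho_n$ and $c=c(H,\kappa,\eta)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:mono}}

Replacing $m$ by $w\mapsto m(-w)$ and $X$ by $-X$ preserves the law of $X$ and
the space $V$. We may therefore work with non-decreasing functionals.

\subsubsection{Proof of the upper bound}

\paragraph{Study of the first chaos.}
The basis functions in~\eqref{eq:FS} are non-negative, so $m(X)$ is
non-decreasing in each $\xi_i$. Hence $\iota_i=\e(\xi_im(X))$ lies in $[0,1]$.
For $j\ge1$, the function $h=2^{-j/2-1}(1-\sum_{I\in\cD_j}T_I)$ is non-negative,
so $y\mapsto\e m(X+yh)$ is non-decreasing. Adding $yh$ to $X$ shifts $X(0)$ by
$y2^{-j/2-1}$ and each coordinate of level $j$ by $-y$. Differentiating the
Gaussian density at $y=0$ gives
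$2^{-j/2-1}\e(X(0)m(X))-\sum_{j(i)=j}\iota_i\ge0$. Level $0$ has three
coordinates, so for all $j\ge0$
\begin{equation}\label{eq:influence}
  \sum_{i:\,j(i)=j}\iota_i\le3\cdot2^{-j/2}.
\end{equation}

\paragraph{Study of the bias.}
Let $\xi$ be standard Gaussian and let $f:\R\to[0,1]$ be non-decreasing. We
claim that, for $s\ge0$,
\begin{equation}\label{eq:1d}
  \e|f(\xi)-\Pi_sf(\xi)|^2\le\e|f(\xi)-\Pi_sf(\xi)|
  \le3\cdot2^{-s}\,\e(\xi f(\xi)).
\end{equation}
As $f$ is a mixture of its level sets, it suffices to prove the second
inequality for $f=\1_{(y,\infty)}$. Then $\e(\xi f(\xi))=\varphi(y)$. The point
$y$ cuts its cell into two pieces, and the middle term of~\eqref{eq:1d} is at
most twice the Gaussian mass of either piece. By symmetry take $y\ge0$ and
consider the piece on the right. Its mass is at most $2^{-s}\varphi(y)$ for a
bounded cell, at most $\varphi(y)/y\le2^{-s}\varphi(y)$ for a half-line, and at
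most $\sqrt{\pi/2}\,\varphi(y)$ when $s=0$. This proves~\eqref{eq:1d}.

Let $m_\nu$ be the projection of $m$ on $V_\nu$. Applying~\eqref{eq:1d} in the
variable $\xi_i$, with the others fixed, gives
$\sum_{\nu:\nu_i>s}\|m_\nu\|_P^2\le3\cdot2^{-s}\iota_i$.
With~\eqref{eq:influence} we get
\begin{align*}
  \sum_\nu\omega(\nu)\|m_\nu\|_P^2&\le9\sum_{j,s\ge0}a_{j,s}2^{-j/2-s}\\
  &\le C\sum_{j\le J}2^{j/2-J}+C\sum_{j>J}(j-J)2^{-j/2}\le C2^{-J/2}.
\end{align*}
By Markov's inequality, the squared distance from $m$ to $V$ is at most
$C2^{-3J/2}$.

\paragraph{Study of the variance.}
Since $\dim V_\nu\le\prod_i16^{\nu_i}$, and $1\le e^{2^J-\omega(\nu)}$ for the
indices that enter $V$, we have
\[
  \dim V\le e^{2^J}\prod_i\sum_{r\ge0}16^r\exp\Big(-\sum_{s<r}a_{j(i),s}\Big).
\]
Note that $16e^{-4}<1$. A factor of level $j$ is thus at most $C16^{J-j}$ if
$j\le J$, and at most $\exp(Ce^{-4(j-J)})$ if $j>J$. Level $j$ has at most
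$3\cdot2^j$ coordinates, so
\begin{equation}\label{eq:dim}
  \log\dim V\le2^J+C\sum_{j\le J}2^j(1+J-j)+C\sum_{j>J}2^je^{-4(j-J)}\le C_02^J.
\end{equation}
Each empirical coefficient is unbiased and has variance at most
$(1+\e\varepsilon^2)/n$. Truncation does not increase the error, and
$2^J\asymp\log n$. Since $|\tilde m-m|\le1$, we conclude that
\[
  R_p^p(\tilde m,m)\le R_2^2(\tilde m,m)\le C2^{-3J/2}+Cn^{-1/2}
  \le C(\log n)^{-3/2}.
\]

\subsubsection{Proof of the lower bound}

Let $K=\lceil10\log n\rceil$. For $w\in\cC$, put $w_l=w(l/(3K))$ for
$0\le l\le3K$, and let $\bar w$ be the average of these values. For
$1\le k\le K$, let $y_k(w)$ be the truncation to $[-1,1]$ of
\[
  \sqrt{K/2}\,\big(w_{3k}-3w_{3k-1}+3w_{3k-2}-w_{3k-3}\big).
\]
This contrast combines three consecutive increments with weights $(1,-2,1)$,
whereas the weights of the increments in $\bar w$ are affine in $l$. For $w=X$,
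the $K$ contrasts are therefore independent standard Gaussian variables,
independent of $\bar X$. The variance of $\bar X$ lies in $[1,2]$, so its
density exceeds $1/5$ on $[-1,0]$. Write $y=(y_1,\dots,y_K)$.

\paragraph{Choice of a code.}
For non-empty $S\subset\{-1,1\}^K$, put
$\Gamma(S)=\e\max_{s\in S}\langle s,y(X)\rangle$. Choose $S$ maximizing
$\Gamma(S)-\frac14\log|S|$. Since $\e|y_1(X)|>0.63$, comparison with the whole
cube gives $\Gamma(S)\ge0.45K$. Hoeffding's lemma gives
$\Gamma(S)\le(2K\log|S|)^{1/2}$. Hence $|S|\ge e^{K/10}\ge n$. For $s\in S$,
define
\[
  g_s(y)=\Big(\langle s,y\rangle-\max_{s'\in S\setminus\{s\}}\langle s',y\rangle\Big)_+ .
\]
The sets $\{g_s>0\}$ are disjoint. Each $g_s$ is $2$-Lipschitz for the $\ell^1$
norm and bounded by $2K$ on $[-1,1]^K$. By the choice of $S$,
\[
  \e g_s(y(X))=\Gamma(S)-\Gamma(S\setminus\{s\})
  \ge\frac14\log\frac{|S|}{|S|-1}\ge\frac1{4|S|}.
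\]

\paragraph{The hypotheses.}
Put $\delta=K^{-3/2}/24$. For $c_s\in(0,1]$, let
$E_s=\{w:-\delta c_sg_s(y(w))<\bar w\le0\}$. If $c_s=1$, then
$P(E_s)\ge\delta/(20|S|)$. By continuity we can choose $c_s$ so that equality
holds, and then $P(E_s)\le1/n$. For $\theta\in\{0,1\}^S$, define
\[
  m_\theta(w)=\1_{\{\bar w+\delta\max_s\theta_sc_sg_s(y(w))>0\}}
  =\1_{\{\bar w>0\}}+\sum_{s\in S}\theta_s\1_{E_s}(w).
\]
Raising one value $w_l$ by $x>0$ raises $\bar w$ by at least $x/(4K)$. It moves
$y$ by at most $3\sqrt Kx$ in $\ell^1$, and so changes
$\delta\max_s\theta_sc_sg_s$ by at most $6\delta\sqrt Kx=x/(4K)$. Thus $m_\theta$
is non-decreasing. Lemma~\ref{lem:cube} applies with
$\Sigma=\delta/20\ge c(\log n)^{-3/2}$, which ends the proof.

\subsection{Proof of Theorem~\ref{thm:edf}}

The upper bound is Lemma~\ref{lem:chain} with $Y=1$ and $v=2$. The lower bound
follows from Lemmas~\ref{lem:cube} and~\ref{lem:hard}, because
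$n^{-1/2}=o(\rho_n)$.

\subsection{Proof of Theorem~\ref{thm:oracle}}

Put $\ell_f=f(X)^2-2Yf(X)$, so that $P\ell_f=\|f-m\|_P^2-\|m\|_P^2$. Let
$f=\sum_kc_k\1_{A_k}$ be a finite sum with $A_k\in\cA$ and $\sum_k|c_k|\le M$.
Then $f^2=\sum_{k,l}c_kc_l\1_{A_k\cap A_l}$, and each $A_k\cap A_l$ is a
corridor. Hence
\[
  |(P_n-P)\ell_f|\le M^2D_n(1)+2MD_n(Y).
\]
The estimator $\hat m_M$ is such a sum and minimizes $P_n\ell_f$ among them. For
every such $f$ we thus have
\[
  \|\hat m_M-m\|_P^2\le\|f-m\|_P^2+2M^2D_n(1)+4MD_n(Y).
\]
Lemma~\ref{lem:chain} and the density of these sums in $\kV(M)$
give~\eqref{eq:oracle}. The argument for $\hat m_{\kS}$ is the same.

Now let the $\hat m_M$ be computed from the first part of the sample, and let
$P'$ be the empirical measure of the second part. By the definition of $\hat m$,
\[
  \|\hat m-m\|_P^2\le\min_M\|\hat m_M-m\|_P^2+2\sum_M|(P'-P)\ell_{\hat m_M}|.
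\]
We have $|\hat m_M|\le M$ and $\e Y^2\le4v^2$. Conditioning on the first part
and bounding each term by its standard deviation, we see that the last sum has
expectation at most $C(1+v)(\log n)^3n^{-1/2}$. Since $H<1$, this is at most
$C(1+v)\rho_n$. Together with~\eqref{eq:oracle}, this proves~\eqref{eq:oracle2}.

\subsection{Proof of Theorem~\ref{thm:minimax}}

If $m\in\kV(M)$, then $|m|\le M$ almost surely and Theorem~\ref{thm:oracle}
applies with $v=4(M+\sigma)$. The approximation terms vanish, provided we use
the index $\lceil M\rceil$ in~\eqref{eq:oracle2}. This gives the upper bounds
for $p=2$. For $p>2$, use $|\hat m_M-m|^p\le(2M)^{p-2}|\hat m_M-m|^2$, and
similarly for $\hat m_{\kS}$. The lower bound follows from
Lemmas~\ref{lem:cube} and~\ref{lem:hard}.

\subsection{Proof of Lemma~\ref{lem:cube}}

Let $\theta$ and $\theta'$ differ only at $l$, and generate the two samples from
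the same covariates and noises. They coincide with probability at least
$(1-1/n)^n\ge1/4$. Since $|x|^p+|1-x|^p\ge2^{1-p}$, for each $w\in E_l$ the
average of $\e_\theta|m^*(w)-m_\theta(w)|^p$ over the two hypotheses is at least
$2^{-p-2}$. Integrating over $E_l$, averaging over $\theta$ and summing over $l$
proves the first inequality.

Let $r_1,\dots,r_n$ be independent uniform signs. In each set $E_l$ that
contains an observation, select the first one, $X_{i_l}$, and put
$\theta_l=\1_{\{r_{i_l}=1\}}$. Put $\theta_l=0$ for the other $l$. The signs of
the unselected observations are independent of $\theta$ given the $X_i$.
As $P(E_l)\le1/n$, it follows that
\[
  \e\max_\theta\frac1n\sum_ir_im_\theta(X_i)
  \ge\frac1{2n}\sum_l\big(1-(1-P(E_l))^n\big)\ge\frac\Sigma4 .
\]
After centering each $m_\theta$, the desymmetrization inequality bounds the left
side by $2\,\e\max_\theta|(P_n-P)m_\theta|+n^{-1/2}$. This proves the second
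inequality.

\subsection{Proof of Lemma~\ref{lem:argmax}}

For a non-empty closed set $F\subset[0,1]$ and $z\in\cC$, define the gap
\[
  G_F(z)=\max_{[0,1]}(z-b)-\max_F(z-b)\in[0,+\infty].
\]
It satisfies $G_F(z+h)\le G_F(z)+\osc(h)$. We count the intervals on which
$Z-b$ nearly reaches its maximum:
\[
  \cN_i=\max_{0\le j\le i}\ \sum_{I\in\cD_j}\p\big(G_I(Z)\le2^{-jH}\big).
\]
The sequence $\cN_i$ is non-decreasing and $1\le\cN_i\le2^i$. We first prove the
lemma with the constant $C\cN_i$, and then use this weaker form to show that
$\cN_i$ is bounded.

\paragraph{Step 1: larger gaps.}
Let $u\ge1$ and let $k$ be the least integer with $2^{kH}\ge u$, so that
$2^k\le2u^{1/H}$. Suppose $k\le i$. If $I\in\cD_i$ and $G_I\le u2^{-iH}$, the
ancestor $I'\in\cD_{i-k}$ of $I$ satisfies $G_{I'}\le2^{-(i-k)H}$. The expected
number of such intervals $I$ is therefore at most $2^k\cN_i$. If $k>i$, this
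bound is trivial. Each $I^*$ is a union of intervals of $\cD_i$, and each
interval is used at most three times. Hence
\begin{equation}\label{eq:step1}
  \sum_{I\in\cD_i}\p\big(G_{I^*}(Z)\le u2^{-iH}\big)\le6u^{1/H}\cN_i .
\end{equation}

\paragraph{Step 2: removing one Gaussian direction.}
Fix $I\in\cD_i$ and write $Z=\zeta_Ig+Z'$, where $g(t)=\e(\zeta_IZ(t))$. The
process $Z'$ is independent of $\zeta_I$, and $\osc(g)\le\Lambda2^{-iH}$. If
$\tau\in I^*$, then $G_{I^*}(Z)=0$ and so
$G_{I^*}(Z')\le\Lambda|\zeta_I|2^{-iH}$. Consequently
\[
  \e\big(f(\zeta_I)\1_{\{\tau\in I^*\}}\big)
  \le\int f(x)\,\p\big(G_{I^*}(Z')\le\Lambda|x|2^{-iH}\big)\varphi(x)\,\D x .
\]
The event $\{|\zeta_I|\le1\}$ has probability more than $1/2$ and is independent
of $Z'$. Intersecting with it shows that
\[
  \p\big(G_{I^*}(Z')\le\Lambda|x|2^{-iH}\big)
  \le2\,\p\big(G_{I^*}(Z)\le\Lambda(1+|x|)2^{-iH}\big).
\]
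Summing over $I$ and using~\eqref{eq:step1}, we obtain
\begin{equation}\label{eq:step2}
  \sum_{I\in\cD_i}\e\big(f(\zeta_I)\1_{\{\tau\in I^*\}}\big)
  \le12\Lambda^{1/H}\cN_i\int f(x)(1+|x|)^{1/H}\varphi(x)\,\D x .
\end{equation}

\paragraph{Step 3: turning a near-maximum into a maximum.}
Let $j\le i$. For $I\in\cD_j$, let $h_I$ be the bump of scale $j$ centered at
the midpoint of $I$. It equals $2^{-jH}$ on $I$ and vanishes on
$[0,1]\setminus I^*$. If $G_I(Z)\le2^{-jH}$, then $Z+2h_I-b$ exceeds $\max(Z-b)$
somewhere on $I$, so all its maximizers lie in $I^*$. Adding a constant does not
change the maximizers, and~\eqref{eq:CM} gives
\[
  \p\big(G_I(Z)\le2^{-jH}\big)
  \le\e\big(e^{2\alpha\zeta_{h_I}}\1_{\{\tau\in I^*\}}\big).
\]
A point belongs to at most four of the sets $I^*$. By the Cauchy--Schwarz
inequality and~\eqref{eq:step2} at scale $j$,
\[
  \sum_{I\in\cD_j}\p\big(G_I(Z)\le2^{-jH}\big)
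  \le2\Big(\sum_{I\in\cD_j}
  \e\big(e^{4\alpha\zeta_{h_I}}\1_{\{\tau\in I^*\}}\big)\Big)^{1/2}
  \le C\cN_j^{1/2}\le C\cN_i^{1/2}.
\]
Taking the maximum over $j\le i$ gives $\cN_i\le C\cN_i^{1/2}$. As $\cN_i$ is
finite, $\cN_i\le C^2$, and~\eqref{eq:step2} becomes the statement of the lemma.

\subsection{Proof of Lemma~\ref{lem:minorant}}

Let $\tau$ be the leftmost maximizer of $Z-g$. In this proof $\|\cdot\|_r$ is
the $L^r$ norm of a random variable. Define
\[
  \Omega_i=\sup_{s\in[0,1],\,|s-\tau|\le2^{-i}}|Z(s)-Z(\tau)|,\qquad
  \Xi_{i,j}=\max\big\{|\xi_I|:I\in\cD_j,\ \dist(\tau,I)\le2^{-i}\big\}.
\]
Suppose $j\ge i$, and number the $2^{j-i}$ descendants in $\cD_j$ of each
interval of $\cD_i$. Apply Lemma~\ref{lem:argmax} with $f(x)=|x|^r$ to the
variables $\xi$ of the first descendants, then to those of the second, and so
on. If an interval enters $\Xi_{i,j}$, its ancestor $I\in\cD_i$ satisfies
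$\tau\in I^*$. Hence $\e\,\Xi_{i,j}^r\le C_r2^{j-i}$. For $j<i$ we have
$\Xi_{i,j}\le\Xi_{j,j}$, so $\e\,\Xi_{i,j}^r\le C_r$.

A tent of level $j$ has height $1$ and slopes $\pm2^{j+1}$. Thus~\eqref{eq:FS}
gives
\[
  \Omega_i\le2^{-i}|Z(1)|+C\sum_{j\ge0}2^{-jH}\min(1,2^{j-i})\,\Xi_{i,j}.
\]
For $r>1/H$, and hence for all $r\ge1$, it follows that
\begin{equation}\label{eq:omega}
  \|\Omega_i\|_r\le C_r2^{-iH},
\end{equation}
because $\sum_{j<i}2^{j(1-H)-i}$ and $\sum_{j\ge i}2^{-jH+(j-i)/r}$ are both at
most $C_r2^{-iH}$.

Since $Z_\lambda\le Z$, the difference in the lemma lies between $0$ and
\begin{align*}
  Z(\tau)-Z_\lambda(\tau)&=\sup_s\{Z(\tau)-Z(s)-\lambda|s-\tau|\}\\
  &\le\Omega_k+\sum_{i=0}^{k-1}(\Omega_i-\lambda2^{-i-1})_+ .
\end{align*}
Take $r=1+1/(1-H)$ and use $(x-y)_+\le x^ry^{1-r}$ for $x\ge0$ and $y>0$.
By~\eqref{eq:omega},
\[
  \big\|(\Omega_i-\lambda2^{-i-1})_+\big\|_2
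  \le C2^{-iHr}\big(2^{k(1-H)-i}\big)^{1-r}=C2^{-kH}2^{-(1-H)(k-i)}.
\]
Summing over $i<k$ and adding $\|\Omega_k\|_2\le C2^{-kH}$ ends the proof.

\subsection{Proof of Lemma~\ref{lem:brackets}}

The process $-U$ satisfies the same density bound as $U$, and pairs for two sets
can be intersected. It is therefore enough to treat the sets $\{u\le b\}$. If
$\inf b=-\infty$ the set is empty, and if $b\equiv+\infty$ it is $\cC$. In the
other cases, put $\lambda=2^{k(1-H)}$ and $\delta=2^{-kH}=\lambda2^{-k}$. The
function $b_\lambda$ is finite and $\lambda$-Lipschitz, and
\[
  \{u\le b_\lambda\}\subset\{u\le b\}\subset\{u_\lambda\le b_\lambda\}.
\]
Let $\mathcal G$ be the set of the $3^{2^k}$ functions that vanish at $0$ and
are affine on each interval of $\cD_k$, with increments in
$\{-\delta,0,\delta\}$. Put $b_0=b_\lambda(0)$. Rounding the values of
$b_\lambda-b_0$ at the grid points down to multiples of $\delta$ gives
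$g\in\mathcal G$ with $\|b_\lambda-b_0-g\|\le2\delta$. With
$Q_g(u)=\max(u-g)$ and $Q'_g(u)=\max(u_\lambda-g)$, we get
\begin{equation}\label{eq:sandwich}
  \{Q_g\le b_0-2\delta\}\subset\{u\le b\}\subset\{Q'_g\le b_0+2\delta\}.
\end{equation}
Both functionals are continuous, and both increase by $x$ when the constant $x$
is added to $u$. Integrating first over the starting point, we find for every
$y\in\R$
\begin{equation}\label{eq:gap}
\begin{split}
  &\p\big(Q_g(U)>y,\ Q'_g(U)\le y+4\delta\big)\\
  &\qquad\le\e\Big(\kappa e^{\kappa\|Z\|}\big(4\delta+Q_g(Z)-Q'_g(Z)\big)\Big)
  \le C\delta .
\end{split}
\end{equation}
The last step uses the Cauchy--Schwarz inequality, Fernique's theorem and
Lemma~\ref{lem:minorant}.

The variable $Q_g(U)$ has a density. So we can choose
$-\infty=y_0<\dots<y_R=+\infty$, with $R=\lceil1/\delta\rceil$, such that
$\p(y_l<Q_g(U)\le y_{l+1})\le\delta$ for each $l$. If
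$y_l\le b_0-2\delta<y_{l+1}$, then by~\eqref{eq:sandwich} the set $\{u\le b\}$
lies between
\[
  L=\{Q_g\le y_l\}\quad\text{and}\quad L'=\{Q'_g\le y_{l+1}+4\delta\}.
\]
By~\eqref{eq:gap}, $\p(U\in L'\setminus L)\le C\delta$. We have used at most
$3^{2^k}\lceil2^{kH}\rceil+2$ pairs.

\subsection{Proof of Lemma~\ref{lem:chain}}

The paths $X$ and $U$ determine each other, and $X$ lies in a given corridor
exactly when $U$ lies in another one. We may thus assume that $X=U$.

Consider $K$ functions $\chi:\cC\to[-1,1]$, each with $P(\chi\ne0)\le\pi$. Then
$\e|Y\chi(X)|^r\le2\,r!\,v^r\pi$ for every integer $r\ge1$. Bernstein's
inequality and the associated maximal inequality
\citep[Theorem~2.10 and Corollary~2.6]{BLM} give
\begin{equation}\label{eq:bern}
  \e\max_\chi|(P_n-P)(Y\chi)|
  \le Cv\Big(\sqrt{\frac{\pi\log(2K)}n}+\frac{\log(2K)}n\Big).
\end{equation}
The same bound holds with $|Y|$ in place of $Y$.

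Choose $J\ge0$ with $2^J\le n^{1/(1+H)}<2^{J+1}$. For $A\in\cA$, let
$(L_k,L'_k)$ be its pair at scale $k$ in Lemma~\ref{lem:brackets}, and put
$L_{-1}=\emptyset$. Then
\[
  \1_A=\sum_{k=0}^J(\1_{L_k}-\1_{L_{k-1}})+\1_{A\setminus L_J}.
\]
As $A$ varies, the $k$th difference runs over at most $\exp(C2^k)$ functions.
Each vanishes outside $(A\setminus L_k)\cup(A\setminus L_{k-1})$, a set of
probability at most $C2^{-kH}$. For the last term,
\[
  \big|(P_n-P)(Y\1_{A\setminus L_J})\big|
  \le(P_n-P)\big(|Y|\1_{L'_J\setminus L_J}\big)
  +2P\big(|Y|\1_{L'_J\setminus L_J}\big).
\]
Applying~\eqref{eq:bern} at each scale, we obtain
\[
  \e D_n(Y)\le Cv\sum_{k=0}^J\Big(\frac{2^{k(1-H)/2}}{\sqrt n}+\frac{2^k}n\Big)
  +Cv2^{-JH}\le Cv\rho_n .
\]

\subsection{Proof of Lemma~\ref{lem:hard}}

The sets below are defined by finitely many conditions $U(t)\le y$ or $U(t)>y$.
These are equivalent to $X(t)\le\phi(t,y)$ and $X(t)>\phi(t,y)$, so we may again
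assume that $X=U$. Let $N=2^k\ge8$ be so large that $\delta=N^{-H}\le\eta/4$.
Put $t_l=l/N$ for $0\le l\le N$. For $l\in\cL_0=\{N/4,\dots,3N/4\}$, define
\begin{align*}
  E_l&=\{u:0<u(t_l)\le\delta,\ u(t_j)\le0\text{ for all }j\ne l\},\\
  E'_l&=\{u:0<u(t_l)\le\delta,\ u(t_j)\le\delta\text{ for all }j\ne l\}.
\end{align*}
Given $\cL\subset\cL_0$ and $\theta\in\{0,1\}^\cL$, extended by zero, let
$m_\theta$ be the indicator of
$\{u:u(t_j)\le\theta_j\delta\text{ for }0\le j\le N\}\in\cB$. The sets $E_l$ are
disjoint, and $m_\theta=\theta_l$ on $E_l$. Changing $\theta_l$ changes
$m_\theta$ only on $E'_l$. We shall find $\cL$ such that
\begin{equation}\label{eq:goal}
  \max_{l\in\cL}P(E'_l)\le C_2N^{-1-H}
  \quad\text{and}\quad\sum_{l\in\cL}P(E_l)\ge cN^{-H}.
\end{equation}
The lemma follows by taking for $N$ the least power of two with
$C_2N^{-1-H}\le1/n$.

Let $\tau$ be the maximizer of $Z$ on the grid, which is almost surely unique.
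Let $h_l$ be the bump of scale $k$ centered at $t_l$, and put
$\zeta_l=\zeta_{h_l}$. The bump equals $\delta$ at $t_l$ and vanishes at the
other grid points. So $\gamma_l(z)=z(t_l)-\max_{j\ne l}z(t_j)$ satisfies
$\gamma_l(z\pm h_l)=\gamma_l(z)\pm\delta$. Also
$\{\gamma_l(Z)\ge0\}=\{\tau=t_l\}$ almost surely. We apply
Lemma~\ref{lem:argmax} with $b=0$ on the grid and $b=+\infty$ elsewhere,
attaching $\zeta_l$ to $[t_l,t_{l+1}]$. This gives
\begin{equation}\label{eq:expmom}
  \sum_{l\in\cL_0}\e\big(e^{2\alpha|\zeta_l|}\1_{\{\tau=t_l\}}\big)\le C .
\end{equation}

\paragraph{Study of $E'_l$.}
On $E'_l$ we have $\gamma_l\ge-\delta$ and, given $U-U(0)$, the starting point
lies in an interval of length $\delta$. By~\eqref{eq:CM} and $\|h_l\|\le1$,
\[
  P(E'_l)\le\kappa\delta\,\e\big(e^{\kappa\|Z\|}\1_{\{\gamma_l(Z+h_l)\ge0\}}\big)
  \le C\delta\,\e\big(e^{\kappa\|Z\|+\alpha\zeta_l}\1_{\{\tau=t_l\}}\big).
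\]
The Cauchy--Schwarz inequality and~\eqref{eq:expmom} yield
$\sum_{l\in\cL_0}P(E'_l)\le C_1\delta$.

\paragraph{Choice of $\cL$.}
The Cameron--Martin space is dense in $\{z\in\cC:z(0)=0\}$, which is therefore
the support of $Z$. Hence
\[
  p_0=\p\Big(\|Z\|\le\eta/4,\ Z(1/2)>\max_{[0,1/4]\cup[3/4,1]}Z\Big)>0 .
\]
On this event $N\tau\in\cL_0$. Define
\[
  \cL=\{l\in\cL_0:P(E'_l)\le8C_1\delta/(p_0N)\}.
\]
The first part of~\eqref{eq:goal} holds, and $|\cL_0\setminus\cL|\le p_0N/8$ by
Markov's inequality.

Next we use a stationarity argument, as in \citet{SS}. The event that
$Z(t_l)>Z(t_j)$ for all $0<|j-l|\le N/4$ has the same probability for all
$l\in\cL_0$. These events are disjoint for $N/4\le l\le N/2$. So
$\p(\tau=t_l)\le4/N$ for every $l\in\cL_0$. It follows that the event
$\mathcal E=\{N\tau\in\cL,\ \|Z\|\le\eta/4\}$ has probability at least $p_0/2$.

\paragraph{Study of $E_l$.}
Suppose that $\gamma_l(z-h_l)\ge0$, that $\|z-h_l\|\le\eta/4$ and that
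$0<x+z(t_l)\le\delta$. Then $x+z\in E_l$, $\|z\|\le\eta/2$ and $|x|\le\eta$. By
non-degeneracy and~\eqref{eq:CM},
\[
  P(E_l)\ge\eta\delta\,
  \e\big(e^{-\alpha\zeta_l-\alpha^2/2}\1_{\{\tau=t_l,\ \|Z\|\le\eta/4\}}\big).
\]
Put $\zeta=\zeta_{N\tau}$ on $\mathcal E$. Summing over $\cL$, then using the
Cauchy--Schwarz inequality and~\eqref{eq:expmom}, we get
\[
  \sum_{l\in\cL}P(E_l)\ge c\delta\,\e\big(e^{-\alpha\zeta}\1_{\mathcal E}\big)
  \ge c\delta\,\frac{\p(\mathcal E)^2}{\e(e^{\alpha\zeta}\1_{\mathcal E})}
  \ge c\delta .
\]
This is the second part of~\eqref{eq:goal}, and the proof is complete.

\end{document}
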